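# Immobile indices in generic families of convex SIP problems with polyhedral index sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A generic convex problem of Semi-Infinite Programming (SIP) has no immobile indices, but such indices cannot be removed from parametric families. We ask how many parameters are needed to produce given immobility orders, or a given behaviour of the algorithm DIIPS of Kostyukova and Tchemisova. The data are smooth and the index set is a polytope. In a generic $p$-parameter family of convex problems in $n$ variables, every feasible member has at most $n+p$ immobile indices, and all immobility orders are at most $2\lceil p/2\rceil-1$. Thus the hypothesis of DIIPS, that no order exceeds one, holds for $p\le2$. In generic families of linear problems, DIIPS still finds all immobile indices for $p\le4$, and it can miss one for $p=5$, $n\ge2$. On the linear problems that satisfy its hypothesis, a run with $K\ge2$ productive iterations needs $(K-1)(K-2)/2+2$ parameters. Examples that survive all small perturbations show that these bounds are sharp.

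**KEYWORDS**

Semi-Infinite Programming, immobile index, immobility order, extremal ray, generic family, codimension.

**AMS CLASSIFICATION**

90C25, 90C31, 90C34

## 1. Introduction

In a convex SIP problem, the failure of the Slater condition is recorded by the *immobile indices*, whose constraints are active at every feasible point. Together with their *immobility orders*, these indices yield optimality criteria that need no constraint qualification (Kostyukova and Tchemisova (2014)). For polyhedral index sets they are computed by the algorithm DIIPS of Kostyukova and Tchemisova (2019). The algorithm needs a feasible point with finitely many active indices, and it is justified under the assumption that no immobility order exceeds one.

It is natural to ask how restrictive these requirements are and how the algorithm typically behaves. For a single problem the question is empty, because a small perturbation makes the problem either strictly feasible or infeasible. The question has content for families. Indeed, a path from strictly feasible to infeasible problems, with uniformly bounded feasible sets, must contain a problem with immobile indices.

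Generic SIP problems were studied by Jongen and Zwier (1985), and generic one-parameter families by Jongen and Stein (1997). Codimension formulas that bound the number of active indices belong to this theory (see also Stein (2000)). Singularities of maximum functions with few parameters were classified by Bryzgalova (1977). We use the transversality method of these works.

DIIPS is a relative of the facial reduction of Borwein and Wolkowicz (1981). In semidefinite programming, one reduction step suffices for almost all problems (Drusvyatskiy et al. (2017)), and the non-closed projections of the semidefinite cone lie on a hypersurface (Jiang and Sturmfels (2021)). We know of no earlier sharp bounds for immobility orders, or for DIIPS, in families with an arbitrary number of parameters.

In this paper we obtain such bounds. Section 3 bounds the number and the orders of the immobile indices in generic convex families. No restriction is placed on the type of degeneracy or on the vertices of the index polytope. Section 4 treats generic linear families with $p$ parameters. On the members satisfying its assumption, DIIPS stops after $O(\sqrt p)$ iterations, whatever the dimensions of the problem. Moreover, it finds all immobile indices for $p\le4$, although the assumption can fail from $p=3$ on. Section 5 shows that the results are sharp for every index polytope.

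## 2. Immobile indices in parametric families of SIP problems

### 2.1. Immobility orders and growth orders

Let $n,s\ge1$, and let $T\subset\mathbb R^s$ be a bounded convex polyhedron with nonempty interior. We study the problem

$$(P):\qquad \min_{x\in\mathbb R^n}c(x)\quad\text{s.t.}\quad f(x,t)\le0\ \ \forall t\in T,$$

where $f$ is of class $C^\infty$ and convex in $x$. The objective function plays no role below. The problem is *linear* if $f$ is affine in $x$. We write $X$ for the feasible set and $T_a(x)=\{t\in T:f(x,t)=0\}$. The problem is *degenerate* if $X\neq\emptyset$ and no $x$ satisfies all constraints strictly.

For $t\in T$, let $L(t)$ be the cone of feasible directions, $E(t)=L(t)\cap(-L(t))$, and $e(t)=\dim E(t)$. Let $A(t)$ contain one generator of each extremal ray of the pointed cone $L(t)\cap E(t)^\perp$. Then $L(t)=E(t)+\operatorname{cone}A(t)$, and there is a linear form $u_t$ with

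$$u_t=0\ \text{ on }E(t),\qquad u_t>0\ \text{ on }L(t)\setminus E(t).\tag{1}$$

These objects depend only on the face of $T$ that contains $t$ in its relative interior. That face has dimension $e(t)$. We put

$$f_t(x)=f(x,t),\qquad f_{t,l}(x)=\nabla_tf(x,t)^Tl,\qquad f_{t,ll}(x)=l^T\nabla^2_tf(x,t)\,l .$$

The following definition and assumption are those of Kostyukova and Tchemisova (2019). In both, $X\ne\emptyset$.

**Definition 2.1.** The set of *immobile indices* is $T^*=\bigcap_{x\in X}T_a(x)$. For $t\in T^*$ and $l\in L(t)\setminus\{0\}$, the *immobility order* $q(t,l)$ is the supremum of the integers $q$ such that $f(x,t+\alpha l)=O(\alpha^{q+1})$ as $\alpha\downarrow0$, for every $x\in X$. We set $q(t)=\sup_lq(t,l)$.

**Assumption 2.2.** $q(t)\le1$ for all $t\in T^*$.

We shall estimate a larger quantity, which also detects degeneracy along curves.

**Definition 2.3.** For $x\in X$ and $t\in T_a(x)$, the *growth order* $r(x,t)$ is the least even $r\ge2$ such that, for some $c>0$,
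$$f(x,\tau)\le-c\,|\tau-t|^r\quad\text{for all }\tau\in T\text{ near }t.$$
If there is no such $r$, then $r(x,t)=\infty$.

Restriction to rays gives

$$q(t)\le r(x,t)-1\qquad\text{for all }t\in T^*,\ x\in X.\tag{2}$$

### 2.2. Generic and persistent properties

Let $p\ge1$. A convex (linear) *$p$-parameter family* is a $C^\infty$ function $f(\theta,x,t)$ that is convex (affine) in $x$, with $\theta$ in an open subset of $\mathbb R^p$. Each $\theta$ defines a *member* of the form $(P)$.

Denote by $\Pi_D$ the space of polynomials $\pi(x,t)$ that are affine in $x$ and have degree at most $D$ in $t$. Put $N=p+3$ and fix any $D\ge(n+p+1)(N+1)$.

**Definition 2.4.** A statement holds for *generic* convex (linear) families if, for every convex (linear) family $f$, it holds for $f+\pi$ for Lebesgue almost all $\pi\in\Pi_D$.

A property occurs *persistently with $p$ parameters* if there is a linear family $f$ such that every linear family close enough to $f$ has a member with this property. Closeness refers to finitely many derivatives of the coefficients on a compact set of pairs $(\theta,t)$.

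A persistent property occurs in $f+\pi$ for all small $\pi$, so it cannot be excluded generically. It remains persistent when parameters are added.

Let $F_1,\dots,F_J$, $J\le n+p+1$, be faces of $T$, not necessarily different. Take a member, a point $x$, and distinct indices $t_j\in\operatorname{ri}F_j$. Let $Q_j(x',h)\in\Pi_N$ be the Taylor polynomial of degree $N$ in $h$ of
$$f(x,t_j+h)+\nabla_xf(x,t_j+h)^T(x'-x).$$
We call $(x,Q_1,\dots,Q_J)$ the *data* at $(x,t_1,\dots,t_J)$. For a linear problem, the $Q_j$ do not depend on $x$. For a semialgebraic set $Z\subset\mathbb R^n\times\Pi_N^J$, define

$$\operatorname{cost}Z=\operatorname{codim}Z-n-\sum_j\dim F_j .$$

The next lemma is the usual transversality argument. Here and below we use the basic properties of semialgebraic dimension (Bochnak et al. (1998)).

**Lemma 2.5.** *If $\operatorname{cost}Z>p$, then no member of a generic family has data in $Z$.*

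**Proof.** By Hermite interpolation, a polynomial of degree at most $J(N+1)-1$ can have arbitrary Taylor polynomials of degree $N$ at $J$ distinct points. Hence the map sending $(\theta,x,t_1,\dots,t_J,\pi)$ to the data of $f+\pi$ is a submersion. The set $Z$ is a finite union of submanifolds. Its preimage is therefore a finite union of manifolds of dimension at most
$$\dim\Pi_D+p-\operatorname{cost}Z<\dim\Pi_D.$$
The projection of this preimage to $\Pi_D$ has measure zero. ∎

In each proof below, the lemma is applied to finitely many sets.

## 3. Immobility orders in generic families

### 3.1. The codimension of slow growth

Fix $t\in T$ and write $L,E,e,A$ for $L(t),E(t),e(t),A(t)$. For an even $\mu$ with $0\le\mu<N$, let $Z_\mu$ be the set of polynomials $R(h)$ of degree at most $N$ such that

$$R(0)=0,\qquad\limsup_{h\to0}\frac{R(h)}{|h|^{\mu+1}}\le0,\qquad\limsup_{h\to0}\frac{R(h)}{|h|^{\mu}}\ge0,\tag{3}$$

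where $h\in L\setminus\{0\}$. This set is semialgebraic. If $x\in X$, $t\in T_a(x)$ and $\mu<r(x,t)$, then the Taylor polynomial of $f(x,t+h)$ belongs to $Z_\mu$.

For interior maxima of corank at most one, the following count is classical. We need it for all maxima.

**Lemma 3.1.** $\operatorname{codim}Z_\mu\ge e+1+\mu$.

**Proof.** Every $R\in Z_\mu$ satisfies

$$R(0)=0,\qquad\nabla R(0)\perp E.\tag{4}$$

This settles the case $\mu=0$. Let $\mu\ge2$. Call a unit vector $l$ *critical* for $R$ if there are $h_\nu\to0$ in $L\setminus\{0\}$ with
$$h_\nu/|h_\nu|\to l,\qquad R(h_\nu)/|h_\nu|^\mu\to0.$$
By (3), every $R\in Z_\mu$ has a critical vector. For a linear form $u$, let $Z(u)$ be the semialgebraic set of those $R\in Z_\mu$ that have a critical vector $l$ with $u(l)>0$. If $b_1,\dots,b_e$ is a basis of $E$, then $Z_\mu$ is covered by $Z(u_t)$ and the sets $Z(\pm\langle b_i,\cdot\rangle)$.

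Fix one of these forms $u\neq0$. Let $U$ be spanned by
$$1,\quad\langle b_1,\cdot\rangle,\dots,\langle b_e,\cdot\rangle,\quad u^2,\dots,u^\mu,$$
and also by $u$ if $u=u_t$. We claim that the quotient map modulo $U$ is injective on $Z(u)$.

Suppose that $R,R+w\in Z(u)$ with $0\ne w\in U$. By (4), $w$ is a polynomial in $u$, with lowest term $cu^i$, $i\le\mu$. Exchanging $R$ and $R+w$ if necessary, we may assume $c>0$. Along a sequence defining the critical vector $l$ of $R$, we get
$$(R+w)(h_\nu)/|h_\nu|^i\to c\,u(l)^i>0.$$
This contradicts (3) for $R+w$ and proves the claim. For $u=u_t$ we have $\dim U=e+1+\mu$, as required.

Now let $u=\pm\langle b_i,\cdot\rangle$, so that $\dim U=e+\mu$. Put $E'=E\cap\ker u$. Let $\Sigma$ be the set of polynomials $R$ such that $\nabla R(0)^Ta=0$ for some $a\in A$, or the restriction of the form $\nabla^2R(0)$ to $E'$ has a nonzero kernel. This is a proper algebraic set, invariant under translations by $U$. By the claim, $Z(u)\cap\Sigma$ has codimension at least $e+\mu+1$.

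Let $R\in Z(u)\setminus\Sigma$. By (3), $\nabla R(0)^Ta<0$ for all $a\in A$, and $\nabla^2R(0)$ is negative definite on $E'$. Choose $b\in E$ with $u(b)=1$. For small $\sigma$, the function $h'\mapsto R(\sigma b+h')$ has a unique maximizer in a fixed small ball of $E'$. This maximizer is analytic in $\sigma$ and vanishes at $\sigma=0$. Denote the maximal value by $\varphi_R(\sigma)$.

If $h\in L$ is small and $h_E$ is its orthogonal projection onto $E$, then
$$R(h)\le R(h_E)\le\varphi_R(u(h)).$$
The critical sequence thus gives $\limsup_{\sigma\downarrow0}\varphi_R(\sigma)/\sigma^\mu\ge0$. On the other hand, (3) gives $\varphi_R(\sigma)\le o(|\sigma|^{\mu+1})$ for both signs of $\sigma$. Hence $\varphi_R$ has no Taylor terms of degree at most $\mu$. Since $\mu+1$ is odd, it has none of degree $\mu+1$ either.

Finally, let $R,R+w\in Z(u)\setminus\Sigma$ with $w\in U+\mathbb Ru^{\mu+1}$. By (4), $w=\psi(u)$ for a polynomial $\psi$ of degree at most $\mu+1$. Since $\varphi_{R+w}=\varphi_R+\psi$, we get $\psi=0$. Thus $Z(u)\setminus\Sigma$ also has codimension at least $e+\mu+1$. ∎

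### 3.2. The bound for the orders

**Theorem 3.2.** *In a generic convex $p$-parameter family, for every degenerate member and every feasible point $x$ of this member, the set $T_a(x)$ is finite and*

$$\max\{1,\ |T_a(x)|-n\}+\sum_{t\in T_a(x)}\big(r(x,t)-2\big)\le p.\tag{5}$$

**Proof.** Take faces $F_1,\dots,F_J$, $J\le n+p+1$, and even numbers $0\le\mu_j\le p+1$. Let $Z'$ be the set of data such that each $Q_j(x,\cdot)$ lies in the set $Z_{\mu_j}$ of the face $F_j$. By Lemma 3.1,
$$\operatorname{cost}Z'\ge J-n+\sum_j\mu_j .$$

Let $Z''\subset Z'$ be defined by the further condition that the affine hull of the $J$ vectors $\nabla_{x'}Q_j(x,0)$ contains the origin. These vectors are coordinates independent of $x$ and of the polynomials $Q_j(x,\cdot)$. The $J$-tuples of vectors satisfying the condition form a set of dimension at most $(J-1)+n(J-1)$, that is, of codimension at least $n-J+1$. Hence
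$$\operatorname{cost}Z''\ge1+\sum_j\mu_j .$$

A generic family avoids all such sets of cost greater than $p$. Taking $J=n+p+1$ and all $\mu_j=0$, we get $|T_a(x)|\le n+p$.

Now let $T_a(x)=\{t_1,\dots,t_J\}$. Since the member is degenerate, $x$ minimizes the convex function $\max_{t\in T}f(\cdot,t)$, with value zero. By the formula for the subdifferential of a maximum,

$$\sum_j\lambda_j\nabla_xf(x,t_j)=0\quad\text{for some }\lambda_j\ge0\text{ with }\sum_j\lambda_j=1.\tag{6}$$

Let $\bar\mu$ be the even number in $\{p,p+1\}$, and put $\mu_j=\min\{r(x,t_j)-2,\bar\mu\}$. The data lie in $Z''$, so $\max\{1,J-n\}+\sum_j\mu_j\le p$. In particular, all $\mu_j<\bar\mu$. Thus $\mu_j=r(x,t_j)-2$, and (5) follows. ∎

Combining (5) with (2), and recalling that growth orders are even, we obtain the following.

**Corollary 3.3.** *Every degenerate member of a generic convex $p$-parameter family satisfies*
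$$|T^*|\le n+p,\qquad 1+2\sum_{t\in T^*}\lfloor q(t)/2\rfloor\le p .$$
*In particular, $q(t)\le2\lceil p/2\rceil-1$ for all $t\in T^*$. If $p\le2$, every feasible member satisfies Assumption 2.2.*

## 4. The algorithm DIIPS in generic linear families

### 4.1. The algorithm and its reduced form

In Sections 4.1–4.3 the problem is linear. We restate DIIPS in a compact notation.

Fix $\bar x\in X$ with finite $T_a(\bar x)$. By Theorem 3.2, any feasible point of a degenerate member of a generic family will do. A *candidate* $\gamma$ is either an index $t\in T_a(\bar x)$, or a pair $(t,a)$ with $t\in T_a(\bar x)$, $a\in A(t)$ and $f_{t,a}(\bar x)=0$. Its function $f_\gamma$ is $f_t$ or $f_{t,a}$, respectively.

Let $\Gamma^*$ consist of the indices $t\in T^*$ and the pairs $(t,a)$ with $t\in T^*$, $a\in A(t)$ and $q(t,a)\ge1$. All of them are candidates. The task of the algorithm is to find $\Gamma^*$.

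A *state* is a set $\Gamma$ of candidates that contains $t$ whenever it contains a pair $(t,a)$. A candidate outside $\Gamma$ is *pending* if it is an index, or a pair whose index lies in $\Gamma$. For $t\in\Gamma$, put
$$G(t)=E(t)+\operatorname{cone}\{a:(t,a)\in\Gamma\},\qquad S(t)=\operatorname{span}G(t).$$
Define

$$\begin{aligned}
M(\Gamma)&=\{x: f_t(x)=f_{t,l}(x)=0\ \ \forall t\in\Gamma,\ l\in S(t)\},\\
Y(\Gamma)&=\{x\in M(\Gamma): f_\gamma(x)\le0\ \text{ for all pending }\gamma\},\\
X(\Gamma)&=\{x\in Y(\Gamma): f_{t,ll}(x)\le0\ \ \forall t\in\Gamma,\ l\in G(t)\text{ with }f_{t,ll}(\bar x)=0\}.
\end{aligned}$$

DIIPS starts from $\Gamma_0=\emptyset$. Iteration $k$ forms $\Gamma_k$ by adding to $\Gamma_{k-1}$ all pending $\gamma$ such that $f_\gamma\equiv0$ on $X(\Gamma_{k-1})$. The iteration is *productive* if it adds something. The algorithm stops at the first iteration that is not productive.

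The *reduced algorithm* is the same procedure with the polyhedron $Y(\Gamma)$ in place of $X(\Gamma)$. We shall often use that an affine function which is nonpositive on a convex set, and not identically zero there, is negative on the relative interior of this set.

**Lemma 4.1.**

(i) *Both algorithms produce only states $\Gamma\subset\Gamma^*$, and $X\subset X(\Gamma)$ for all such states. The final state of DIIPS contains that of the reduced algorithm.*

(ii) *Under Assumption 2.2, the two algorithms produce the same sequence of states.*

(iii) *Let $\Gamma\subset\Gamma^*$ be a state and $\hat x\in M(\Gamma)$. Suppose that $f_\gamma(\hat x)<0$ for all pending $\gamma$, and that $f_{t,ll}(\hat x)<0$ whenever $t\in\Gamma$, $l\in G(t)\setminus\{0\}$ and $f_{t,ll}(\bar x)=0$. Then $\Gamma=\Gamma^*$.*

**Proof.** (i) If $\Gamma\subset\Gamma^*$ and $x\in X$, each index of $\Gamma$ maximizes $f(x,\cdot)$ on $T$. The first and second order necessary conditions give $x\in X(\Gamma)$. So every added candidate vanishes on $X$ and belongs to $\Gamma^*$.

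Let $\Gamma'$ be the final state of DIIPS. If $\Gamma\subset\Gamma'$, then $X(\Gamma')\subset Y(\Gamma)$. A candidate that the reduced algorithm adds to $\Gamma$ therefore vanishes on $X(\Gamma')$. Since DIIPS has stopped, this candidate lies in $\Gamma'$. The last assertion follows by induction.

(ii) Let $\Gamma\subset\Gamma^*$ and $\tilde x\in\operatorname{ri}X$. For $t\in\Gamma$ and $l\in G(t)\setminus\{0\}$ we have $q(t,l)=1$, and hence $f_{t,ll}(\tilde x)<0$. By compactness of the unit sphere, the convex sets $X(\Gamma)$ and $Y(\Gamma)$ coincide near their common point $\tilde x$. So the same affine functions vanish on them.

(iii) We adapt the argument in Section 4.3 of Kostyukova and Tchemisova (2019). Put $\phi_C=f(\hat x,\cdot)+Cf(\bar x,\cdot)$. We show that $\phi_C\le0$ on $T$ for large $C$. Since $\phi_C$ is nonincreasing in $C$ and $T$ is compact, it suffices to show this near each $t\in T$. The cases of an inactive or a pending index are clear.

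Let $t\in\Gamma$. For large $C$, the gradient of $\phi_C$ at $t$ vanishes on $G(t)$ and is negative on the remaining rays of $A(t)$. By compactness, the Hessian is negative on $G(t)\setminus\{0\}$ for large $C$. Write a small $h\in L(t)$ as $l+h'$, where $l\in G(t)$ and $h'$ is a nonnegative combination of the remaining rays. By (1), $|l|+|h'|=O(|h|)$. Hence $\phi_C(t+h)\le\phi_C(t+l)\le0$.

Thus $(\hat x+C\bar x)/(1+C)$ is feasible, and all pending functions are negative there. No pending candidate belongs to $\Gamma^*$, so $\Gamma=\Gamma^*$. ∎

### 4.2. The number of iterations

Consider a run of the reduced algorithm with $K$ productive iterations. Write $M_k=M(\Gamma_k)$, $Y_k=Y(\Gamma_k)$ and $m_k=\dim M_k$. Let $S_k(t)$ be the space $S(t)$ of the state $\Gamma_k$. The *type* of the run records the faces of the indices found, the iteration at which each index and each pair is added, and the numbers $m_k$.

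**Lemma 4.2.** *Let $t_1,\dots,t_J$ be the indices in $\Gamma_K$. Then $(Q_1,\dots,Q_J)$ lies in a semialgebraic set $W$, depending only on the type of the run, with*
$$\operatorname{codim}W\ge\sum_{k=1}^K(m_k+1)+\sum_{j=1}^Je(t_j).$$
*The conditions defining $W$ involve only the functions $f_t$ and $f_{t,l}$ with $t\in\Gamma_K$, $l\in S_K(t)$.*

**Proof.** We attach to iteration $k$ the following affine functions, called *rows*.

- An index $t$ added at this iteration gives the *primary* row $f_t$ and $e(t)$ *secondary* rows $f_{t,b}$, where $b$ runs over a basis of $E(t)$.
- An index $t\in\Gamma_{k-1}$ gives the primary rows $f_{t,a}$, where $a$ runs over a set of newly added rays forming a basis of $S_k(t)$ modulo $S_{k-1}(t)$.

The rows of iteration $k$ cut $M_k$ out of $M_{k-1}$. The coefficients of all rows of all iterations are independent linear coordinates on $\Pi_N^J$.

*Step 1. The primary rows of iteration $k$ are linearly dependent on $M_{k-1}$.*

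For each $t\in\Gamma_{k-1}$ there is a linear form that vanishes on $S_{k-1}(t)$ and is negative on the rays added to $t$ at iteration $k$. If $t$ was added at iteration $k-1$, take $-u_t$. Otherwise take $l\mapsto f_{t,l}(x)$ with $x\in\operatorname{ri}Y_{k-2}$.

Suppose that the primary rows are independent on $M_{k-1}$. As they all vanish at $\bar x$, they can take arbitrary prescribed values on $M_{k-1}$. Prescribe $-1$ for the rows $f_t$, and the values of the above forms for the rows $f_{t,a}$. We obtain $x'\in M_{k-1}$ with $f_\gamma(x')<0$ for all $\gamma\in\Gamma_k\setminus\Gamma_{k-1}$.

The other pending functions are negative at any $x^0\in\operatorname{ri}Y_{k-1}$. A small step from $x^0$ towards $x'$ therefore stays in $Y_{k-1}$ and makes the added functions negative. This contradicts their vanishing on $Y_{k-1}$.

*Step 2. The count.*

Fix the rows of the earlier iterations, and with them $M_{k-1}$. Suppose that iteration $k$ has $\rho$ primary and $\varepsilon$ secondary rows. Their restrictions to $M_{k-1}$ form a matrix with $m_{k-1}+1$ columns and of rank $m_{k-1}-m_k$.

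By Step 1, one primary row is a combination of the other $\rho-1$. Deleting it leaves a matrix of the same rank, so
$$\sigma:=\rho+\varepsilon-1-(m_{k-1}-m_k)\ge0.$$
The matrices of this smaller size and this rank have codimension $\sigma(m_k+1)$. The deleted row is specified by $\rho-1$ coefficients. Hence the rows of iteration $k$ lie in a set of codimension at least
$$\sigma(m_k+1)+(m_{k-1}+1)-(\rho-1)=\sigma m_k+m_k+1+\varepsilon\ \ge\ m_k+1+\varepsilon .$$

Define $W$ by these rank and dependence conditions and by $M_K\ne\emptyset$. Summation over $k$ completes the proof. ∎

Put $p_1=1$ and $p_K=(K-1)(K-2)/2+2$ for $K\ge2$. This sequence begins $1,2,3,5,8,12$.

**Theorem 4.3.** *In a generic linear $p$-parameter family, every run of the reduced algorithm on a degenerate member satisfies*

$$\sum_{k=1}^K(m_k+1)\le p.\tag{7}$$

*Moreover, $1\le K\le n+2$, $p_K\le p$ and $\dim X\le p-1$. The same holds for DIIPS on every degenerate member that satisfies Assumption 2.2.*

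**Proof.** By (6), a convex combination of the functions $f_t$, $t\in T_a(\bar x)$, vanishes identically. So $K\ge1$. By Theorem 3.2 there are at most $n+p$ active indices, and hence finitely many types. The data at $(0,t_1,\dots,t_J)$ lie in $\{0\}\times W$, whose cost is at least $\sum_k(m_k+1)$. Lemma 2.5 gives (7). Since $X\subset M_1$, we also get $\dim X\le p-1$.

Put $d_k=\dim Y_k$. We have $Y_k\subset M_k\subset\operatorname{aff}Y_{k-1}$, so $d_k\le m_k\le d_{k-1}$.

Suppose that $d_k=d_{k-1}$. Then $Y_k$ and $Y_{k-1}$ have the same affine hull. An index not added at iteration $k$ is therefore not added at iteration $k+1$. So iteration $k+1$ creates no new pending candidates, and $Y_{k+1}=Y_k$. Iteration $k+2$ is then not productive, that is, $K\le k+1$.

For $K\ge2$ it follows that $n\ge d_0>d_1>\dots>d_{K-2}\ge0$. Hence $K\le n+2$, and $m_k\ge K-2-k$ for $k\le K-2$. Now (7) yields
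$$p\ \ge\ \sum_{k=1}^{K-2}(K-1-k)+2=p_K .$$
The statement on DIIPS follows from Lemma 4.1(ii). ∎

For $p\ge2$, the inequality $p_K\le p$ reads $K\le\big(3+\sqrt{8p-15}\big)/2$.

### 4.3. Justification of the algorithm without Assumption 2.2

**Theorem 4.4.** *Consider any degenerate member of a generic linear $p$-parameter family and any feasible starting point $\bar x$. If $p\le3$, the reduced algorithm ends with $\Gamma^*$. If $p\le4$, DIIPS ends with $\Gamma^*$.*

**Proof.** Let $p\le4$. By Lemma 4.1(i), we only need to consider the case in which the reduced algorithm ends with a state $\Gamma=\Gamma_K\ne\Gamma^*$. Then some pending candidate $\gamma$ belongs to $\Gamma^*$.

All pending functions are negative at a point $\hat x\in\operatorname{ri}Y_K$ and vanish at $\bar x$. Hence $m_K\ge1$. By Lemma 4.1(iii),

$$f_{t,ll}(\bar x)=0\quad\text{for some }t\in\Gamma,\ l\in G(t)\setminus\{0\}.\tag{8}$$

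We estimate the cost of the conditions satisfied by the data at $\bar x$ and at all its active indices. Membership in $W$, together with the $n-m_K$ conditions $\bar x\in M_K$, has cost at least

$$\sum_{k=1}^K(m_k+1)-m_K\ \ge\ \begin{cases}1,&K=1,\\3,&K\ge2.\end{cases}\tag{9}$$

The conditions listed next restrict different Taylor coefficients, none of which is used in $W$. So their contributions add to (9).

(a) An active index $t'\notin\Gamma$ contributes 1, since it brings $1+e(t')$ conditions and a face of dimension $e(t')$. A pending pair $(t',a)$ also contributes 1. Indeed, $f_{t',a}(\bar x)=0$, and $a\notin S_K(t')$ because $f_{t',a}(\hat x)<0$. Thus $\gamma$ contributes 1.

(b) The form $\nabla^2_tf(\bar x,t)$ is nonpositive on $G(t)$. By (8), it is singular on the span of the smallest face of $G(t)$ containing $l$. This contributes 1.

For $K\ge2$ the total is at least 5, which is excluded by Lemma 2.5. Hence $K=1$, and $G(t')=E(t')$ for all $t'\in\Gamma$. In this case (a) and (b) can be replaced by stronger statements.

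(a′) Two candidates outside $\Gamma$ contribute 2, since two different rays of $A(t')$ are linearly independent modulo $E(t')$.

(b′) Let $t'\in\Gamma$, and consider the restriction of $\nabla_t^2f(\bar x,t')$ to $E(t')$. Corank at least two contributes 3. Corank one contributes 2: both directions of the kernel are feasible, so the third derivative along the kernel vanishes as well.

The total is now at least $1+1+2=4$. This proves the theorem for $p\le3$.

Let $p=4$. No further condition can hold, so:

- $\gamma$ is the only candidate outside $\Gamma$;
- the index $t$ in (8) is unique, and $l$ is unique up to a factor;
- $f_{t,ll}$ is not constant on $M_1$, since this would impose $m_1\ge1$ conditions on $\nabla_x\nabla_t^2f$.

The first iterations of the two algorithms coincide. So DIIPS reaches the state $\Gamma$, and
$$X(\Gamma)=\{x\in M_1: f_\gamma(x)\le0,\ f_{t,ll}(x)\le0\}.$$
If $f_\gamma$ were negative at a point of $X(\Gamma)$, a small move within $M_1$ would make both functions negative. Lemma 4.1(iii) would then give $\Gamma=\Gamma^*$, a contradiction. Hence DIIPS adds $\gamma$ at its second iteration and reaches $\Gamma\cup\{\gamma\}=\Gamma^*$. ∎

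### 4.4. Remarks

- Kostyukova and Tchemisova (2019, Section 4.4) point out that the auxiliary problems of DIIPS may be semi-infinite. By Lemma 4.1(ii), finite linear programs suffice for every linear problem satisfying Assumption 2.2. In generic linear families, the second order constraints first affect the answer at $p=4$.

- Long runs do not occur if $f$ is strictly convex in $x$. For a degenerate problem, (6) then gives $X(\emptyset)=\{\bar x\}$, so DIIPS has at most two productive iterations.

- The perturbations in Definition 2.4 have high degree in $t$. The theorems make no claim about families confined to a narrower class, such as constraints quadratic in $t$.

## 5. Examples

The examples work for every polytope $T$. Fix an edge $[v_0,v_1]$ of $T$. Choose an affine function $u$ with $u(v_0)=0$, $u(v_1)=1$ and $u<1$ on $T\setminus\{v_1\}$. Choose an affine function $\omega\ge0$ on $T$ whose zero set in $T$ is the edge. We identify the edge with $[0,1]$ by means of $u$, and denote derivatives along it by primes or by $f^{(i)}$.

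Each example is given by finitely many distinct *nodes* $u_j\in[0,1]$ and *germs* $g_j(\theta,x,\delta)$, affine in $x$, where $\delta=u-u_j$. At $(\theta,x)=0$, the germ equals $-\delta^{r_j}$ with even $r_j\ge2$ if $u_j<1$, and it equals $\delta$ if $u_j=1$. Take smooth cut-off functions $0\le\chi_j\le1$ with disjoint supports, equal to 1 near $u_j$. The model family is

$$f^0(\theta,x,t)=-1+\sum_j\chi_j(u(t))\big(1+g_j(\theta,x,u(t)-u_j)\big)-\omega(t).$$

**Lemma 5.1.** *Let $\phi$ be close enough to $f^0(0,0,\cdot)$ on $T$, together with sufficiently many derivatives. Let $\tau_j$ be points of the edge close enough to $u_j$, with $\tau_j=u_j$ at the endpoints. Suppose that $\phi(\tau_j)=0$ for all $j$, and that $\phi^{(i)}(\tau_j)=0$ for $i<r_j$ whenever $u_j<1$.*

*Then $\phi\le0$ on $T$, and its zeros are the points $\tau_j$. The growth order at $\tau_j$ is $r_j$ if $u_j<1$, and 2 if $u_j=1$. The derivative at $\tau_j$ is negative along each feasible direction not parallel to the edge. If $u_j=1$, it is negative along every nonzero feasible direction.*

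**Proof.** Away from the nodes, $f^0(0,0,\cdot)$ is bounded above by a negative constant. If $v_1$ is a node, all derivatives along unit feasible directions are negative there. Both properties survive small perturbations.

Near any other node, Taylor's formula gives $-2(u-\tau_j)^{r_j}\le\phi\le-\tfrac12(u-\tau_j)^{r_j}$ on the edge. For $\tau\in T$, let $\bar\tau$ be the nearest point of the edge. There is $c>0$ with $\omega(\tau)\ge2c|\tau-\bar\tau|$ on $T$, since by convexity it suffices to check this at the vertices. Near the node we have $|\nabla(\phi+\omega)|\le c$. Therefore $\phi(\tau)\le\phi(\bar\tau)-c|\tau-\bar\tau|$, and all assertions follow. ∎

Below, $f$ is any linear family close to $f^0$. In each case we write a square system of equations that has, for $f^0$, a solution with nonsingular Jacobian. The system then has a nearby solution for $f$.

### 5.1. Prescribed immobility orders

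**Proposition 5.2.** *Let $J\ge n+1$, and let $r_1,\dots,r_J\ge2$ be even. The following occurs persistently with $p=J-n+\sum_j(r_j-2)$ parameters: $X=\{x^*\}$, $T^*=\{\tau_1,\dots,\tau_J\}$, $r(x^*,\tau_j)=r_j$ and $q(\tau_j)=r_j-1$.*

**Proof.** Take $J$ nodes in $(0,1)$ and the standard unfoldings
$$g_j=\ell_j+\sum_{i=1}^{r_j-2}\theta_{ji}\delta^i-\delta^{r_j},$$
where $\ell_j=x_j$ for $j\le n$, and $\ell_j=\theta_{j0}-x_1-\dots-x_n$ for $j>n$.

The equations $f^{(i)}(\theta,x,\tau_j)=0$, $0\le i<r_j$, form a square system in $(\theta,x,\tau)$. For $f^0$, its linearization at $(0,0,(u_j))$ is
$$d\ell_j=0,\qquad d\theta_{ji}=0\ \ (1\le i\le r_j-2),\qquad d\tau_j=0,$$
which is nonsingular. By Lemma 5.1, the solution for $f$ gives a feasible point $x^*$ with the stated active indices and growth orders. The gradients of $f_{\tau_1},\dots,f_{\tau_{n+1}}$ positively span $\mathbb R^n$, so $X=\{x^*\}$. The immobility order along the edge is $r_j-1$, and by (2) no order at $\tau_j$ is larger. ∎

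Thus equality occurs in (5), and the bounds $n+p$ and $2\lceil p/2\rceil-1$ are attained for all $n$ and $p$. In particular, Assumption 2.2 fails persistently with three parameters.

### 5.2. Long runs

The remaining examples share a *first block* of nodes, which depends on an integer $0\le m<n$. Put $\rho=\lfloor(n-m)/2\rfloor+1$ and $\varepsilon=\lceil(n-m)/2\rceil$. Split the $n$ variables as
$$x=(\xi_1,\dots,\xi_m,\ y_2,\dots,y_\rho,\ z_1,\dots,z_\varepsilon).$$
Introduce $m+1$ parameters through the abbreviation
$$y_1=\theta_0+\sum_{i=1}^m\theta_i\xi_i-y_2-\dots-y_\rho.$$
Take nodes $u_1,\dots,u_\varepsilon\in(0,1)$ with germs $y_j+2z_j\delta-\delta^2$. If $\rho=\varepsilon+1$, add the node $u_\rho=\tau_\rho=1$ with germ $y_\rho+\delta$. We require

$$f_{\tau_1}+\sum_{j=2}^\rho\lambda_jf_{\tau_j}\equiv0\quad\text{on }\mathbb R^n.\tag{10}$$

These are $n+1$ equations in the $n+1$ unknowns $\tau_1,\dots,\tau_\varepsilon$, $\lambda_2,\dots,\lambda_\rho$, $\theta_0,\dots,\theta_m$. For $f^0$, they hold at $\tau_j=u_j$, $\lambda_j=1$, $\theta=0$. At this point the coefficients of $z_j$, $y_j$, $\xi_i$ and 1 have differentials $2d\tau_j$, $d\lambda_j$, $d\theta_i$ and $d\theta_0$. So the Jacobian is nonsingular. Put
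$$M_1=\{x: f(x,\tau_j)=0\ (2\le j\le\rho),\quad f'(x,\tau_j)=0\ (1\le j\le\varepsilon)\}.$$
This is an affine graph over $\xi$, close to $\{y_2=\dots=y_\rho=0,\ z=0\}$, which depends smoothly on the unknowns.

Since $\lambda_j>0$, equation (10) forces the first iteration to add all indices of the block. If it adds nothing else, then $M(\Gamma_1)=M_1$.

**Proposition 5.3.** *Let $1\le K\le n+2$. The following occurs persistently with $p_K$ parameters: $X$ is a single point, Assumption 2.2 holds, and DIIPS has exactly $K$ productive iterations.*

**Proof.** Let $K\ge3$. We unfold the chain $\xi_i^2\le\xi_{i-1}$, which is familiar from examples of high singularity degree (cf. Sturm (2000)). Take the first block with $m=K-3$, and write $\xi_0=z_1$. Add $m$ nodes in $(0,1)$ with germs
$$-\xi_{i-1}+2\xi_i\delta-\delta^2+\theta_{i0}+\sum_{j>i}\theta_{ij}\xi_j,\qquad i=1,\dots,m.$$
Add also the node 0 with germ $-\xi_m+\eta_0+\eta_1\delta-\delta^2$. The total number of parameters $\theta,\eta$ is $(m+1)(m+2)/2+2=p_K$.

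Let $\sigma_i$ be the unknown position of the $i$th additional node, and put
$$M_{i+1}=\{x\in M_i:f'(x,\sigma_i)=0\}.$$
Then $M_i$ is an affine graph over $(\xi_i,\dots,\xi_m)$, and $M_{m+1}$ is a point $x^*$. Besides (10), we require
$$f_{\sigma_i}\equiv0\ \text{ on }M_i\quad(i=1,\dots,m),\qquad f(x^*,v_0)=f'(x^*,v_0)=0 .$$

For $f^0$, the Jacobian is block triangular. In the $i$th diagonal block, the coefficients of $\xi_i$, $\xi_j$ $(j>i)$ and 1 give $2d\sigma_i$, $d\theta_{ij}$ and $d\theta_{i0}$. The last block gives $d\eta_0$ and $d\eta_1$. So the system is solvable for $f$.

By Lemma 5.1, $x^*$ is feasible and all its growth orders equal 2. Hence Assumption 2.2 holds. The only candidate pair consists of $v_0$ and the direction of the edge. By Lemma 4.1(ii), we may follow the reduced algorithm, started from $x^*$.

- Iteration 1 adds exactly the first block. Indeed, there is a point with $\xi_0=\dots=\xi_m=1$ at which the functions of the block vanish and those of the other nodes are close to $-1$.
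- For $i=1,\dots,m$, iteration $i+1$ adds exactly $\sigma_i$. The functions of the later nodes are close to $-1$ at the point of $M_i$ with $\xi_i=\dots=\xi_m=1$.
- Since $M_{m+1}=\{x^*\}$, iteration $m+2$ adds $v_0$, and iteration $m+3$ adds the pair.

Thus there are $K$ productive iterations, and $X=\{x^*\}$.

For $K=1$, use the first block with $m=0$ alone, so that $M_1=\{x^*\}$. For $K=2$, add to it one node in $(0,1)$ with germ $\eta_0-z_1-\delta^2$, and the equations $f(x^*,\sigma)=f'(x^*,\sigma)=0$ in $(\eta_0,\sigma)$. The same reasoning applies. ∎

### 5.3. Failure of the algorithm

**Proposition 5.4.** *Let $n\ge2$. Persistently with five parameters, $X$ is a single point and DIIPS misses an immobile index. For the reduced algorithm, the same occurs persistently with four parameters.*

**Proof.** Take the first block with $m=1$, which has two parameters, and write $\xi=\xi_1$. Replace the germ at $u_1$ by
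$$y_1+2z_1\delta+(\eta_0+\eta_1\xi)\delta^2+\xi\delta^3-\delta^4 .$$
This does not change the linearization of (10). Add a node in $(0,1)$ with unknown position $\sigma$ and germ $\xi+\eta_2-\delta^2$. Let $x^*$ be the point of $M_1$ with unknown coordinate $\xi^*$. Besides (10), we require
$$f''(\cdot,\tau_1)\equiv0\ \text{ on }M_1,\qquad f'''(x^*,\tau_1)=0,\qquad f(x^*,\sigma)=f'(x^*,\sigma)=0 .$$
For $f^0$, the linearized equations successively give $d\eta_0=d\eta_1=0$, $d\xi^*=0$ and $d\eta_2=d\sigma=0$. So the system is solvable for $f$. By Lemma 5.1, $x^*$ is feasible and there are no candidate pairs.

Every feasible $x$ lies in $M_1$. There the value and the first two derivatives at $\tau_1$ vanish, so feasibility forces $f'''(x,\tau_1)=0$. On the line $M_1$, this function has slope close to 6. Hence $X=\{x^*\}$, and $\sigma$ is immobile.

The function $f_\sigma$ has slope close to 1 on $M_1$. So the first iteration of DIIPS adds only the first block. At the second iteration, the only nontrivial second order constraint is $f''(x,\tau_1)\le0$, which holds on all of $M_1$. Thus $X(\Gamma_1)$ is the half-line $\{x\in M_1:f_\sigma(x)\le0\}$, and DIIPS stops without $\sigma$.

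For the second assertion, use instead the germs
$$y_1+2z_1\delta+\xi\delta^2+\eta_0\delta^3-\delta^4\qquad\text{and}\qquad-\xi+\eta_1-\delta^2 .$$
Besides (10), require
$$f''(x^*,\tau_1)=f'''(x^*,\tau_1)=f(x^*,\sigma)=f'(x^*,\sigma)=0.$$
The linearization gives $d\xi^*=d\eta_0=d\eta_1=d\sigma=0$, and Lemma 5.1 applies again. On $M_1$, the functions $f''(\cdot,\tau_1)$ and $f_\sigma$ vanish at $x^*$ and have slopes of opposite signs. Both are nonpositive on $X$, so $X=\{x^*\}$ and $\sigma$ is immobile. The reduced algorithm ignores the first of these functions and stops without $\sigma$. ∎

## 6. Conclusions

We have measured the degeneracy of smooth SIP problems on a polytope by the number of parameters needed to make it unavoidable. In generic $p$-parameter families:

- convex problems have at most $n+p$ immobile indices, with orders at most $2\lceil p/2\rceil-1$, so the assumption of DIIPS is guaranteed exactly for $p\le2$;
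- for linear problems with $n\ge2$, the reduced algorithm is guaranteed to find all immobile indices exactly for $p\le3$, and DIIPS exactly for $p\le4$;
- for linear problems satisfying Assumption 2.2 and $p\ge2$, the sharp bound on the number of productive iterations of DIIPS is $\min\big\{n+2,\ \lfloor(3+\sqrt{8p-15})/2\rfloor\big\}$.

The corresponding thresholds for polynomial constraints of a fixed low degree in the index remain to be determined.
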